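# Deciding Confluence of Collapse-Free CHR Programs that Terminate with Persistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confluence of terminating Constraint Handling Rules programs is decidable. Under the abstract semantics, however, a propagation rule that adds a user-defined constraint can fire forever, and the classical test does not apply. We show how to recover it for range-restricted programs that terminate under the persistent-constraint semantics $\omega_!$ of Betz, Raiser and Frühwirth. Abstract confluence of such programs is decidable provided they are *collapse-free*, a property that follows from a syntactic stratification condition. The test uses one new kind of critical pair. It also uses a new kind of normal form, consisting of a state with persistent constraints and an element of an abelian group. Without collapse-freeness, confluence is not even semi-decidable, already for function-free programs with one propagation rule. If termination under $\omega_!$ is replaced by termination with a token store, confluence is undecidable for stratified programs.

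**Keywords:** Constraint Handling Rules, Confluence, Propagation Rules, Persistent Constraints, Decidability

## 1 Introduction

Constraint Handling Rules (CHR) is a committed-choice language of multiset rewrite rules (Frühwirth 2009). Since choices are never undone, it matters whether they affect the result. The best-known theorem about the language says that this property, *confluence*, is decidable for terminating programs (Abdennadher et al. 1999).

The theorem is stated for the abstract semantics, which we use in the formulation $\omega_e$ of Raiser et al. (2009). This is also the level at which confluence yields logical consistency and supports parallel execution (see Haemmerlé 2012). At this level, though, a propagation rule can be applied to the same constraints indefinitely. The theorem therefore leaves out one of the two basic kinds of CHR rule.

There have been two responses. Abdennadher (1997) adds a token store, which prevents repeated propagation, and decides confluence of terminating programs in the resulting semantics $\omega_t$. This concerns a different transition relation. Haemmerlé (2012) keeps the abstract semantics and uses decreasing diagrams. His criterion is a sufficient condition and cannot refute confluence.

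Betz, Raiser and Frühwirth (2010) opened a third route. Their semantics $\omega_!$ represents arbitrarily many copies of a propagated constraint by one *persistent* constraint. It avoids trivial non-termination and is complete for $\omega_e$, and it was proposed as a basis for program analysis. So one may ask whether termination under $\omega_!$ makes confluence under $\omega_e$ decidable. Both obvious approaches fail.

**Example 1.1.** The following program terminates under $\omega_!$ and under $\omega_t$:
$$r_1\ @\ a\Longrightarrow b\qquad r_2\ @\ d\Longrightarrow b,b\qquad r_3\ @\ a\Leftrightarrow d .$$
It is locally confluent under $\omega_e$: the only conflict is $d\leftarrow a\to a,b$, and both sides reach $d,b,b$. It is also confluent under $\omega_!$, where the goal $a$ always ends with $d$ and a persistent $b$. Yet it is not confluent under $\omega_e$. The goal $a$ reaches both $d$ and $d,b$, and from then on the parity of the number of $b$'s is fixed.

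In this work we answer the question for range-restricted programs, the class on which $\omega_!$ is defined. Our assumptions on the built-in constraints are given in Sect. 2.1.

The answer depends on *collapses*. These are steps that consume only constraints which could be reproduced, but thereby destroy the means of reproducing some of them. For $\omega_!$-terminating programs without collapses, we construct normal forms and prove that confluence is decidable (Theorem 5). Without this restriction, confluence of $\omega_!$-terminating programs is not semi-decidable. Nor can $\omega_t$ take the place of $\omega_!$ (Theorem 7).

Sect. 2 recalls $\omega_e$ and $\omega_!$. Sect. 3 introduces the normal forms, and Sect. 4 the confluence test. Sect. 5 treats the limits of the test and related work, and Sect. 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

We identify a multiset with its multiplicity function and read $+$, $-$, $\le$, $\min$ and $\max$ pointwise. For a set $S$, we write $x|_S$ for the restriction of $x$ to $S$. For $n\in\mathbb N\cup\{\omega\}$, the multiset $nS$ contains each element of $S$ exactly $n$ times.

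### 2.1 The Syntax of CHR

A rule has the form
$$r\ @\ K\setminus R\Leftrightarrow G\mid A,C .$$
The *kept head* $K$, the *removed head* $R$ and the body $A$ are finite multisets of user-defined constraints. The *head* $H=K+R$ is non-empty. The guard $G$ and the built-in body $C$ are conjunctions of built-in constraints. A *propagation rule* has empty $R$ and is written with $\Longrightarrow$.

A program is a finite set of rules, and $h$ denotes its largest head size. **All programs are range-restricted:** every variable of a rule occurs in its head.

The built-in theory is decidable and includes equality and $\bot$. Head arguments consist of variables and free constructors. We assume that whenever a built-in store entails that some constraints match a head, a substitution witnesses the match. This holds for equations over finite terms with an infinite signature, and in every theory if heads are function-free. The substitution is unique up to entailed equality and can be found by enumeration.

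### 2.2 The Abstract Semantics $\omega_e$

**Definition 2.1 (States).** A *state* is either $\bot$ or a pair $\langle x;B\rangle$. Here $B$ is a satisfiable conjunction of built-in constraints, taken up to equivalence. The *store* $x$ is a finite multiset of user-defined constraints, where constraints that are equal under $B$ are identified. A pair with unsatisfiable $B$ stands for $\bot$.

**Definition 2.2 (Transitions).** An *instance* $e$ is obtained from a rule by a substitution. We use the letters $K,R,H,G,A,C$ for its parts. Its *effect* is $\Delta e=A-R$. With respect to $B$, it is *admissible* if $B\models G$, and *quiet* if $B\models C$.

It is *enabled* in $s=\langle x;B\rangle$ if it is admissible and $H\le x$. In that case there is a step
$$s\to e(s)=\langle x+\Delta e;\ B\wedge C\rangle .$$

The *reducts* of $s$ are the states $t$ with $s\to^*t$. Two states are *joinable*, written $s\downarrow t$, if they have a common reduct. A state is *confluent* if any two of its reducts are joinable, and a program is confluent if all states are. Unless another semantics is named, confluence always has this meaning.

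These definitions give $\omega_e$ on states whose variables are all global. This loses no generality. Range-restricted rules introduce no variables, and the derivations of a state with local variables arise from those of its all-global version by hiding these variables.

We use the standard *monotonicity* of CHR. The map $\langle x;B\rangle\mapsto\langle x\theta+w;B\theta\wedge B'\rangle$, with $\bot\mapsto\bot$, preserves $\to^*$ and hence joinability.

### 2.3 The Persistent-Constraint Semantics $\omega_!$

**Definition 2.3 (Betz et al. 2010).** An $\omega_!$ state is $\bot$ or $\langle L;P;B\rangle$, with a finite multiset $L$ of *linear* constraints and a finite set $P$ of *persistent* constraints. Take an admissible instance and a splitting $K=K^l+K^p$, $R=R^l+R^p$ such that $K^l+R^l\le L$ and $K^p+R^p\le\omega P$. The successor is

- **ApplyLinear:** $\langle L-R^l+A;\ P;\ B\wedge C\rangle$ if $R^l$ is non-empty;
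- **ApplyPersistent:** $\langle L;\ P\cup A;\ B\wedge C\rangle$ if $R^l$ is empty.

A transition exists only if the successor differs from the current state.

A program is *$\omega_!$-terminating* if no state $\langle x;\emptyset;B\rangle$ has an infinite $\omega_!$ derivation.

We need the following part of the completeness theorem of Betz et al. (2010, Theorem 2). If $\langle x;B\rangle\to^*\langle y;B'\rangle$, then $\omega_!$ leads from $\langle x;\emptyset;B\rangle$ to some $\langle L;P;B'\rangle$ with $y\le L+\omega P$.

## 3 Normal Forms in the Presence of Propagation

A program with propagation rules usually has no final states under $\omega_e$. Our substitute rests on three ideas.

1. In $\omega_!$, a constraint stays persistent after its source has gone. This records what could have happened, whereas confluence concerns what can still happen. We therefore recompute the persistent constraints in every state.
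2. Steps that only change the multiplicities of persistent constraints, and leave them persistent, do not count as progress.
3. Those multiplicities cannot be forgotten entirely, as Example 1.1 shows. We keep them modulo the changes that such steps can make.

### 3.1 Definition

**Definition 3.1 (Hull).** For $s=\langle x;B\rangle$, let $\Pi(s)$ be the least set $\Pi$ such that every admissible quiet instance satisfies
$$R\le\omega\Pi\ \text{ and }\ K\le x+\omega\Pi\quad\Longrightarrow\quad A\le\omega\Pi .$$
Put $\hat x=x+\omega\Pi(s)$. The *hull* of $s$ is the pair $(\hat x,B)$. When $B$ is fixed, we also write $\Pi(x)$.

Thus $\Pi(s)$ is the set computed from $\langle x;\emptyset;B\rangle$ by quiet ApplyPersistent transitions. For an $\omega_!$-terminating program it is finite and computable.

**Definition 3.2 (Kinds of Steps).** An instance is *neutral* for $s=\langle x;B\rangle$ if it is admissible and quiet, $H\le\hat x$, and its effect is zero outside $\Pi(s)$. A step $s\to e(s)$ is

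- *essential* if $e$ is not neutral for $s$;
- *idle* if $e$ is neutral and the hull is unchanged;
- a *collapse* if $e$ is neutral and the hull changes.

A program is *collapse-free* if no step is a collapse. It *settles* if every derivation has only finitely many non-idle steps.

Neutrality depends only on the hull. An essential step always changes the hull, so the idle steps are exactly those that preserve it.

**Example 3.1.** Take the rules $a\Longrightarrow b$, $b\Longrightarrow a$ and $a\Leftrightarrow d$. In the state $a$, all three constraints are persistent. Rewriting $a$ to $d$ is a collapse, because the persistence of $a$ depended on the copy of $a$ that was removed.

**Definition 3.3 (Signature, Normal Form).** Let $\Lambda(s)$ be the additive group generated by the effects of the instances that are neutral for $s=\langle x;B\rangle$. The *signature* of $s$ consists of its hull and the coset
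$$x|_{\Pi(s)}+\Lambda(s)\ \in\ \mathbb Z^{\Pi(s)}/\Lambda(s).$$
The state $s$ is *saturated* if every admissible instance with $H\le\hat x$ is neutral. The state $\bot$ is saturated and is its own signature. A *normal form* of a state is the signature of a saturated reduct.

### 3.2 Termination and Joinability

Our first theorem carries termination from $\omega_!$ over to the abstract semantics. Completeness alone does not give this, since a step can be essential while $\omega_!$ still regards all its constraints as persistent.

**Theorem 1 (Settling).** *Every collapse-free, $\omega_!$-terminating program settles.*

The second theorem says that normal forms play the role that final states play for terminating programs.

**Theorem 2 (Normal Forms).** *For a collapse-free, $\omega_!$-terminating program, the following hold.*

1. *A saturated reduct of any given state can be computed without backtracking.*
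2. *Two saturated states are joinable iff their signatures are equal, and this is decidable.*
3. *The program is confluent iff every state has exactly one normal form.*

### 3.3 Stratified Programs

Collapses can be excluded by inspecting the program text.

**Definition 3.4 (Stratification).** The *repeatable* rules form the least set that contains a rule whenever each constraint symbol of its removed head occurs in the body of a repeatable rule. In particular, propagation rules are repeatable.

The *support graph* has an arc from each head symbol of a repeatable rule $r$ to each of its body symbols. Such an arc is *fragile* if it starts at a symbol $p$ of the kept head of $r$, and $p$ occurs in the removed head of some rule. For this purpose, the duplicate removal rule $p(\bar X)\setminus p(\bar X)\Leftrightarrow\top$ is ignored if $p$ occurs only once in the kept head of $r$.

A program is *stratified* if no fragile arc lies on a cycle.

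**Theorem 3 (Stratification).** *Stratified programs are collapse-free.*

Programs without propagation rules are stratified, since they have no repeatable rules. So are programs with only propagation rules, such as the transitive hull, and all non-recursive programs. Recursion, removal and built-in constraints may also occur together.

**Example 3.2.** This program contracts the strongly connected components of a graph:
$$\begin{array}{rcl}
edge(X,Y)&\Longrightarrow&path(X,Y)\\
path(X,Y),\,edge(Y,Z)&\Longrightarrow&path(X,Z)\\
path(X,Y),\,path(Y,X)&\Longrightarrow&X=Y\\
path(X,Y)\setminus path(X,Y)&\Leftrightarrow&\top .
\end{array}$$
It is stratified. It is $\omega_!$-terminating, because a goal gives rise to finitely many constraints and equations, and ApplyLinear only deletes. It terminates neither under $\omega_e$ nor under $\omega_t$, so neither classical test applies.

## 4 The Confluence Test

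A critical pair compares two rules applied to one state. We also need to compare the same rule applied before and after a quiet step.

**Definition 4.1 (Test Pairs).** Let $r,r'$ be variants of program rules with disjoint variables, and use primes for the parts of $r'$. Let $\sim$ be an equivalence relation on their user-defined constraints that relates only constraints with the same symbol. Put
$$B_\sim=G\wedge G'\wedge\bigwedge_{c\sim c'}c=c',$$
and compute the maxima below on $\sim$-classes.

- The *critical pair* is $(r(s),\,r'(s))$ for $s=\langle\max(H,H');\ B_\sim\rangle$.
- The *shifted pair* is $(r(s),\,r(r'(s)))$ for $s=\langle\max(H,H',H-\Delta r');\ B_\sim\wedge C'\rangle$.

Pairs with $s=\bot$ are omitted. The remaining, finitely many pairs are the *test pairs*.

A collapse $s\to t$ is *harmless* if confluence of $t$ implies confluence of $s$. The next theorem takes the place of Newman's lemma and the critical pair lemma.

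**Theorem 4 (Criterion).** *A program that settles is confluent iff all its test pairs are joinable and all its collapses are harmless.*

Together with the results of Sect. 3, this gives the main theorem.

**Theorem 5 (Decidability).** *Confluence under $\omega_e$ is decidable for range-restricted, $\omega_!$-terminating programs that are collapse-free, and in particular for those that are stratified. Compute any one normal form for each side of each test pair. The program is confluent iff the two normal forms agree for every pair.*

As in the classical theorem, termination is a hypothesis and is not checked by the test. Without propagation rules, nothing is persistent, and Theorem 5 yields the range-restricted case of the classical decidability result.

**Example 4.1.** In Example 1.1, the rules $r_3$ and $r_1$ give the shifted pair of states $d$ and $d,b$. Both are saturated, with hull $d+\omega b$ and group $\mathbb Z/2\mathbb Z$. Their cosets are $0$ and $1$, so the test reports non-confluence.

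Now add the rule $d\setminus b,b,b\Leftrightarrow\top$. The effects $2$ and $-3$ generate $\mathbb Z$, so the group becomes trivial. The extended program passes the test.

## 5 Discussion

### 5.1 Beyond the Hypotheses

Some of the analysis survives in the presence of collapses, at the price of a Petri net reachability test.

**Theorem 6 (Programs with Collapses).** *For $\omega_!$-terminating programs, joinability is decidable and non-confluence is semi-decidable. Confluence is decidable for those that settle and have only harmless collapses.*

**Example 5.1.** The standard solver for partial orders belongs to the latter class:
$$\begin{array}{ll}
leq(X,X)\Leftrightarrow\top,& leq(X,Y)\setminus leq(X,Y)\Leftrightarrow\top,\\
leq(X,Y),leq(Y,X)\Leftrightarrow X=Y,\quad& leq(X,Y),leq(Y,Z)\Longrightarrow leq(X,Z).
\end{array}$$
Appendix A.6 verifies the hypotheses.

The last theorem shows that collapse-freeness cannot simply be dropped from Theorem 5, and that token stores do not provide a suitable notion of termination.

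**Theorem 7 (Undecidability).** *Over the theory of finite terms, consider range-restricted programs that terminate under $\omega_t$ and whose only propagation rule is $on\Longrightarrow fuel$.*

1. *Confluence is not semi-decidable for those that are function-free and $\omega_!$-terminating.*
2. *Confluence is undecidable for those that are stratified.*

Joinability is always semi-decidable. Hence no computable finite family of pairs, however it is defined, characterizes confluence of all $\omega_!$-terminating programs by joinability.

### 5.2 Related Work

Our test follows the pattern of Newman (1942) and Abdennadher et al. (1999). Hulls are built from the persistent constraints of Betz et al. (2010), and Lemma A.2 refines the idea of their soundness theorem.

For non-terminating CHR programs, Haemmerlé and Fages (2007) and Raiser and Tacchella (2007) use strong confluence. The rule-decreasingness criterion of Haemmerlé (2012) subsumes this and is the closest earlier result. It proves confluence of the solver in Example 5.1, and it applies to programs outside our classes, but it is only a sufficient condition. Duck et al. (2014) prove confluence on terminating goals for range-restricted, ground-terminating, locally confluent programs. We know of no earlier decision procedure for abstract confluence that allows data, removal and unrestricted repetition of propagation together.

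Confluence of Petri nets is studied by Leahu and Ţiplea (2006). A program with data corresponds to infinitely many nets, and Theorem 7(1) exploits this difference. Several of our tools come from net theory: $\omega$-markings (Karp and Miller 1969), the use of integer lattices for large markings, and the sorting of firings in acyclic nets (see Murata 1989).

The encoding of grammars in Theorem 7 goes back to Shmueli (1993). Plump (2005) proves a comparable undecidability result for terminating graph transformation.

## 6 Conclusion and Future Work

Persistent constraints supply a notion of termination under which the confluence test of CHR extends to propagation rules in the abstract semantics. For collapse-free, $\omega_!$-terminating programs, it suffices to add shifted pairs and to compare final hulls together with a coset. With collapses, or with token stores in place of persistent constraints, no general decision procedure exists.

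Like $\omega_!$, our results require range restriction. We have not studied the complexity of the test. It would be useful to have syntactic conditions for harmless collapses that cover solvers which merge constraints, such as path consistency. The normal forms may also help to extend completion and operational equivalence testing.

## Appendix A. Proofs

### A.1 Basic Lemmas

In the first three lemmas, the built-in store $B$ is fixed.

**Lemma A.1.**

1. *If $x\le y$, then $\Pi(x)\subseteq\Pi(y)$.*
2. *If $y\le\hat x$, then $\hat y\le\hat x$. Hence $x\le y\le\hat x$ implies $\hat y=\hat x$.*
3. *$\Pi(x)$ depends only on $\min(x,h)$.*

*Proof.* For (1), the set $\Pi(y)$ satisfies the closure condition for $x$. For (2), we have $y+\omega\Pi(x)\le\hat x$, so $\Pi(x)$ satisfies the closure condition for $y$. For (3), no kept head contains more than $h$ copies of a constraint. ∎

A *pumping* of $x$ is a derivation from $x$ by quiet steps in which every store lies between $x$ and $\hat x$. By Lemma A.1, all its steps are idle.

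**Lemma A.2 (Pumping).** *For every finite $u\le\omega\Pi(x)$, some pumping of $x$ ends in a store $\ge x+u$.*

*Proof.* Pumpings can be concatenated: after one ends in $x+g$, replay the other with $g$ added to every store. Let $S\subseteq\Pi(x)$ be the set of constraints $c$ for which some pumping ends in a store $\ge x+c$. By concatenation, the claim holds for all finite $u\le\omega S$.

Consider an admissible quiet instance with $R\le\omega S$ and $K\le x+\omega S$. Its body lies in $\Pi(x)$. Pump to a store $\ge x+H|_S$ and apply the instance. The result lies between $x+A$ and $\hat x$. So $S$ satisfies the closure condition, and $S=\Pi(x)$. ∎

For a sequence $\alpha$ of instances, $\Delta\alpha$ denotes the sum of their effects.

**Lemma A.3 (Joining).** *Idle steps preserve signatures. If $x$ and $y$ have the same signature, then some pumping of $x$ and some pumping of $y$ end in the same store.*

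*Proof.* The first claim holds because $\Lambda$ depends only on the hull and contains the effect of every idle step.

For the second claim, let $\Pi=\Pi(x)=\Pi(y)$. The two stores agree outside $\Pi$, and $x-y\in\Lambda$. Separating positive from negative coefficients gives sequences $\alpha,\beta$ of neutral instances with
$$x+\Delta\alpha=y+\Delta\beta .$$
By Lemma A.2, pump $x$ to $x+u$ and $y$ to $y+v$, where
$$u\ge y|_\Pi+\sum_{e\text{ in }\alpha}H_e|_\Pi,\qquad v\ge x|_\Pi+\sum_{e\text{ in }\beta}H_e|_\Pi .$$

The sequence $\alpha$ can be applied to $x+u$. Inside $\Pi$, its heads are supplied by $u$. Outside $\Pi$, they are contained in $x$, and the store does not change there. Every store on the way is at least $x+y|_\Pi=y+x|_\Pi$.

We can therefore continue by replaying the pumping of $y$, with a surplus of at least $x|_\Pi$. All stores remain between $x$ and $\hat x$. This gives a pumping of $x$ ending in $x+\Delta\alpha+u+v$. By symmetry, a pumping of $y$ ends in $y+\Delta\beta+u+v$, which is the same store. ∎

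**Lemma A.4 (Finiteness).** *For an $\omega_!$-terminating program and a state $s$, one can compute finite sets $\mathcal B$ and $\mathcal C$ such that every reduct of $s$ other than $\bot$ can be written with a built-in store from $\mathcal B$ and constraints from $\mathcal C$.*

*Proof.* The matched constraints determine an instance up to entailed equality. So every $\omega_!$ state has finitely many successors, and they are computable. By König's lemma, the derivation tree of $s$ under $\omega_!$ is finite. Collect its built-in stores and constraints, and apply completeness of $\omega_!$. ∎

### A.2 Proof of Theorem 1

Suppose a derivation has infinitely many non-idle steps. By collapse-freeness, they are essential. Built-in stores only become stronger, so by Lemma A.4 the built-in store is eventually a constant $B$. From then on, all steps are quiet and the stores range over finitely many constraints.

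Consider the stores at which essential steps are taken. By the pigeonhole principle and Dickson's lemma, they include a store $x$ and a later store $x+g$ with $g\ge0$ and $\min(x,h)=\min(x+g,h)$. Thus $g(c)>0$ implies $x(c)\ge h$, and Lemma A.1 gives
$$\Pi(x+ng)=\Pi(x)\quad\text{for all }n\in\mathbb N.\tag{1}$$

Let $\sigma$ be the sequence of instances leading from $x$ to $x+g$. It starts with an essential step and can be repeated forever. Let $T$ be the set of its instances, and let $D$ be the set of constraints on which some member of $T$ has non-zero effect. We shall prove $D\subseteq\Pi(x)$. This contradicts the fact that the first step is essential.

Put $x^+=x+hD$ and $\Pi^+=\Pi(x^+)$. The stores along $\sigma$ agree with $x$ outside $D$, so every instance in $T$ has $H\le x^+$. The $\omega_!$ state $q=\langle x^+;\Pi^+;B\rangle$ is reachable from $\langle x^+;\emptyset;B\rangle$ and hence has no infinite derivation.

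**Step 1: $D\subseteq\Pi^+$.** Starting from $q$, we follow $\sigma\sigma\cdots$ in $\omega_!$. We maintain the invariant that, outside $\Pi^+$, the linear store equals the current $\omega_e$ store plus $hD$.

If the next instance has $R\le\omega\Pi^+$, then $A\le\omega\Pi^+$ by closure. It has no effect outside $\Pi^+$, and we skip it. Otherwise we use ApplyLinear, matching the constraints in $\Pi^+$ persistently and all others linearly. We skip this transition too if it would leave the state unchanged.

If some constraint of $D$ were outside $\Pi^+$, the linear store would change in every repetition of $\sigma$. This would be an infinite derivation from $q$.

**Step 2: ordering $T$.** Say that $e$ *feeds* $e'$ if $\Delta e(c)>0>\Delta e'(c)$ for some $c$. We claim that this relation is acyclic on $T$.

Otherwise there are infinite sequences $f_i\in T$ and $c_i\in D$ with $\Delta f_i(c_i)<0<\Delta f_i(c_{i+1})$. The linear store of $q$ contains $c_0$. Apply $f_0,f_1,\ldots$ in turn by ApplyLinear. For $f_i$, match one removed copy of $c_i$ and all head constraints outside $\Pi^+$ linearly, and the rest persistently.

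By Step 1, the linear store never changes outside $\Pi^+$. The transition for $f_i$ strictly increases the number of linear copies of $c_{i+1}$, since $c_{i+1}\ne c_i$. So it changes the state and enables the next transition. Again we obtain an infinite derivation from $q$, which proves the claim.

Number $T=\{e_1,\ldots,e_k\}$ so that instances feed only later ones. Call a sequence *sorted* if it has the form $e_1^{n_1}\cdots e_k^{n_k}$. Along a sorted sequence, all increases of a given constraint precede all its decreases.

**Step 3: a surplus.** For $i=k,\ldots,1$, define
$$m_i=h\,(1+m_{i+1}+\cdots+m_k),$$
and let $\alpha=e_1^{m_1}\cdots e_k^{m_k}$.

Let $c\in D$. Since $\Delta\sigma=g\ge0$, some $e_i$ has positive effect on $c$. Every instance with negative effect on $c$ comes later and removes at most $h$ copies. Hence
$$\Delta\alpha(c)\ge m_i-h\sum_{j>i}m_j=h .$$
So $\Delta\alpha\ge hD$.

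Choose $N$ such that $\sigma^N$ contains each $e_i$ at least $m_i$ times. Let $\beta$ be the sorted sequence of the remaining occurrences, so that $\Delta(\alpha\beta)=Ng\ge0$. Within each of $\alpha$ and $\beta$, every coordinate of the accumulated effect first rises and then falls, and it is non-negative at both ends. Therefore every prefix of $\alpha\beta$ has non-negative effect.

**Step 4: building and spending the surplus.** Starting from $x$, run $\sigma$ once for each member of $\alpha\beta$. In round $j$, insert an extra application of the $j$-th member $e$ just before an occurrence of $e$ in $\sigma$.

This is a derivation. At every moment, its store is the corresponding store of $\sigma\sigma\cdots$ plus the effect of a prefix of $\alpha\beta$, and that effect is non-negative.

After $|\alpha|$ rounds, the store is at least $x^+$. By Step 1 and Lemma A.1, its persistent set contains $D$. The next step is quiet and changes only constraints of $D$, so it is not essential. By collapse-freeness it is idle, and the persistent set still contains $D$. By induction this holds up to the last store, which is $x+(|\alpha\beta|+N)g$. Now (1) gives $D\subseteq\Pi(x)$. ∎

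### A.3 Proof of Theorem 2

(1) Given $\langle x;B\rangle$, compute its hull and the finitely many admissible instances with $H\le\hat x$. If all are neutral, the state is saturated. Otherwise choose one that is not, enable it by Lemma A.2, and apply it. Pumping preserves the hull, so this last step is essential. By Theorem 1, the procedure stops after finitely many repetitions.

(2) A step from a saturated state uses a neutral instance and is therefore idle. It preserves the signature. It also preserves saturation, which depends only on the hull. So joinable saturated states have equal signatures. The converse is Lemma A.3.

To compare signatures, compare the finite hulls and test whether the difference of the stores is an integer combination of the finitely many neutral effects. This is a system of linear equations over $\mathbb Z$.

(3) In a confluent program, any two saturated reducts of a state are joinable, so their signatures agree. Conversely, assume normal forms are unique. By (1), any two reducts of a state lead to saturated states. These have the same signature and are joinable by (2). ∎

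### A.4 Proof of Theorem 3

Let a neutral instance lead from $\langle x;B\rangle$ to $\langle y;B\rangle$. Then $y\le\hat x$, and $y$ agrees with $x$ outside $\Pi(x)$. By Lemma A.1, it suffices to show $\Pi(x)\subseteq\Pi(y)$.

Write $\Pi(x)$ as the union of the stages $\emptyset=\Pi_0\subseteq\Pi_1\subseteq\cdots$ of its inductive definition. Order the strongly connected components of the support graph topologically. Suppose there is $c\in\Pi(x)\setminus\Pi(y)$. Choose it with its symbol in the earliest possible component and, subject to that, in the earliest possible stage $\Pi_{n+1}$.

Let $e$ be an instance that adds $c$ at this stage, so $R\le\omega\Pi_n$ and $K\le x+\omega\Pi_n$. By induction on stages, its rule is repeatable. Thus every head constraint $c'$ of $e$ has its symbol in the component of $c$ or in an earlier one.

If $c'\in\Pi_n$, then $c'\in\Pi(y)$ by the choice of $c$. In particular, $R\le\omega\Pi(y)$.

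Now suppose $c'\notin\Pi_n$ and $K(c')>y(c')$. Then $y(c')<K(c')\le x(c')$, so the step removed $c'$. Hence $c'\in\Pi(x)$. If the step was a duplicate removal, then $y(c')\ge1$ and so $K(c')\ge2$. In either case, the arc from the symbol of $c'$ to that of $c$ is fragile. By stratification, the symbol of $c'$ lies in a strictly earlier component, so $c'\in\Pi(y)$.

We have shown $K\le y+\omega\Pi(y)$. It follows that $c\in\Pi(y)$, a contradiction. ∎

### A.5 Proofs of Theorems 4 and 5

**Lemma A.5.** *Suppose all test pairs are joinable, and let $e,f$ be enabled in a state $s$. Then:*

1. *$e(s)\downarrow f(s)$.*
2. *If $f$ is quiet and $e$ is enabled in $f(s)$, then $e(s)\downarrow e(f(s))$.*

*Proof.* Write $s=\langle y;B\rangle$, $e=r\theta$ and $f=r'\theta$, where $r$ and $r'$ have disjoint variables. Define $c\sim c'$ iff $c\theta$ and $c'\theta$ are equal under $B$. Then $B\models B_\sim\theta$, and $\theta$ maps distinct $\sim$-classes to constraints that are distinct under $B$. Since both instances are enabled, $y\ge\max(H,H')\theta$.

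In case (2), we also have $B\models C'\theta$ and $y+\Delta f\ge H\theta$. Hence $y\ge\max(H,H',H-\Delta r')\theta$.

In each case, the pair in question arises from a test pair by applying $\theta$, adding the rest of $y$ and conjoining $B$. Monotonicity gives joinability. ∎

**Proof of Theorem 4.** In a confluent program, every collapse is harmless, and the two sides of a test pair are joinable because they are reducts of one state.

For the converse, write $s\succ t$ if some derivation from $s$ to $t$ contains a non-idle step. Since the program settles, $\succ$ is well-founded. We prove by induction along $\succ$ that every state $s$ is confluent. This is trivial for $\bot$.

We use an elementary fact: if two confluent states are joinable, then every reduct of one is joinable with every reduct of the other. In particular, joinability is transitive on confluent states.

Let $s\to^*t_1$ and $s\to^*t_2$. Let $u_i$ be the end of the longest idle prefix of the derivation to $t_i$. By Lemma A.3, there are pumpings of $u_1$ and $u_2$ that end in a common state $z$. For $i=1,2$ we choose a state $z_i$ such that
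$$t_i\text{ is joinable with every reduct of }z_i.\tag{2}$$

*Case 1: the whole derivation is idle.* Put $z_i=z$. Then (2) holds because $t_i=u_i\to^*z$.

*Case 2: the derivation leaves $u_i$ by a collapse.* The target of the collapse is confluent by induction, so $u_i$ is confluent by harmlessness. Put $z_i=z$. Then (2) holds because $t_i$ and $z$ are reducts of $u_i$.

*Case 3: the derivation leaves $u_i$ by an essential step with instance $e$.* Let
$$u_i=v_0\to v_1\to\cdots\to v_n=z$$
be the pumping. Every $v_j$ contains the store of $u_i$ and has the same hull. So $e$ is enabled in $v_j$, and applying it is essential. Thus $s\succ e(v_j)$, and $e(v_j)$ is confluent by induction.

Lemma A.5(2) gives $e(v_j)\downarrow e(v_{j+1})$ for all $j<n$. By transitivity, $e(u_i)\downarrow e(z)$. Put $z_i=e(z)$. Since $t_i$ is a reduct of $e(u_i)$, the fact above gives (2).

Each $z_i$ is $z$ or a successor of $z$. By Lemma A.5(1), $z_1$ and $z_2$ have a common reduct $w$. By (2), $t_1$ and $w$ have a common reduct $w'$. Since $w'$ is a reduct of $z_2$, (2) also gives $t_2\downarrow w'$. Hence $t_1\downarrow t_2$. ∎

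**Proof of Theorem 5.** The normal forms can be computed and compared by Theorem 2. If they agree for every test pair, then all test pairs are joinable, and the program is confluent by Theorems 1 and 4. If they differ for some pair, its source state has two normal forms, and the program is not confluent by Theorem 2. Stratified programs are covered by Theorem 3. ∎

### A.6 Proof of Theorem 6 and Verification of Example 5.1

Given two states, take sets $\mathcal B$ and $\mathcal C$ from Lemma A.4 that serve both. Build a Petri net with a place for each member of $\mathcal C$ and a control place for each member of $\mathcal B\cup\{\bot\}$. One control place is marked at a time. The net has the following transitions.

- Take $B\in\mathcal B$ and an admissible instance with $B\wedge C\in\mathcal B$. For each way of writing $H$ over $\mathcal C$ modulo $B$, and $K+A$ over $\mathcal C$ modulo $B\wedge C$, a transition replaces $H$ by $K+A$ and moves control from $B$ to $B\wedge C$.
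- If $B\wedge C$ is unsatisfiable instead, a transition consumes $H$ and moves control to $\bot$. Under control $\bot$, any constraint may be deleted.
- Under control $B$, a constraint may be exchanged for one that is equal to it under $B$.

The net is finite and computable. Started on either state, it reaches exactly the representations of that state's non-failed reducts under control in $\mathcal B$. It reaches control $\bot$ iff the state can fail.

Run two copies of the net, one from each state. When their controls agree, allow both control tokens to be replaced by a final token. This token permits only the simultaneous removal of the same constraint from both copies. The states are joinable iff the marking consisting of the final token alone is reachable. Reachability in Petri nets is decidable (Mayr 1984).

Non-confluence is semi-decided by enumerating pairs of derivations from a common state. The last claim of the theorem follows from Theorem 4. ∎

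**Example 5.1.** A goal gives rise to finitely many constraints and equations, and ApplyLinear shrinks the linear store. So the solver is $\omega_!$-terminating.

Every derivation has finitely many non-quiet steps. A quiet step from $x$ leads to some $y\le\hat x$, so $\hat y\le\hat x$. The hull thus descends in $(\mathbb N\cup\{\omega\})^k$ for some finite $k$, and the solver settles.

Let $\bar s$ be the reduct of $s$ obtained by deleting all duplicates and all loops $leq(X,X)$. We claim that $s\to u$ implies $\bar s\to^*\bar u$. If the step matches a loop or two equal constraints, then $\bar u=\bar s$. Otherwise it is enabled in $\bar s$, and the result differs from $u$ only in loops and duplicates.

A collapse $s\to t$ is quiet and removes something, so it removes loops or a duplicate. Hence $\bar s=\bar t$. If $t$ is confluent, then so is $\bar s$. Any reducts $u_1,u_2$ of $s$ lead to the reducts $\bar u_1,\bar u_2$ of $\bar s$ and are therefore joinable. So every collapse is harmless. ∎

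### A.7 Proof of Theorem 7

For a program $\mathcal Q$ and new nullary symbols $on$ and $fuel$, define $\mathcal Q^\flat$ as follows. Add $on$ to every kept head, add $fuel$ to every removed head, and include the rule $on\Longrightarrow fuel$.

**Lemma A.6.** *$\mathcal Q^\flat$ terminates under $\omega_t$, and it is confluent iff $\mathcal Q$ is.*

*Proof.* With a token store, the propagation rule fires at most once for each copy of $on$. No rule creates $on$, and all other rules consume $fuel$. This gives termination.

Under $\omega_e$, states without $on$ have no steps. For states with $on$, erasing the two new symbols turns derivations of $\mathcal Q^\flat$ into derivations of $\mathcal Q$. Conversely, every derivation of $\mathcal Q$ can be simulated by producing fuel as needed. Short of failure, the number of copies of $on$ is invariant, and two amounts of fuel can always be made equal. So two reducts of a state are joinable iff their erasures are. ∎

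**Part 1.** It is not semi-decidable whether a context-free language $W\subseteq\{0,1\}^+$ equals $\{0,1\}^+$ (Hopcroft and Ullman 1979). We reduce this problem to confluence.

Let $\Sigma=\{0,1,\bar0,\bar1\}$, with $\bar{\bar i}=i$. Let $\mathrm{red}(u)$ be the word obtained from $u$ by cancelling factors $i\bar i$ as long as possible. Put
$$W'=\{u\in\Sigma^+ : \mathrm{red}(u)\notin\{0,1\}^+\setminus W\}.$$

This language is effectively context-free. Start with the union of $W$ and the regular set of reduced words outside $\{0,1\}^+$. Insert, at every position, words that reduce to the empty word; these are generated by $Z\to\varepsilon\mid iZ\bar iZ$ for $i\in\Sigma$. Finally, remove the empty word.

Take a grammar for $W'$ in Chomsky normal form with start symbol $S$. Use binary symbols $edge_0$ and $edge_1$, and let $edge_{\bar i}(X,Y)$ abbreviate $edge_i(Y,X)$. The program $\mathcal Q$ has the following rules, for all $i\in\Sigma$.

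*Grammar and failure rules:*
$$\begin{array}{rcll}
edge_i(X,Y)&\Longrightarrow&N(X,Y)&\text{for each production }N\to i\\
N_1(X,Y),\,N_2(Y,Z)&\Longrightarrow&N(X,Z)&\text{for each production }N\to N_1N_2\\
src(X),\,S(X,Y),\,dst(Y)&\Longrightarrow&\bot\\
src(X),\,dst(X)&\Longrightarrow&\bot
\end{array}$$

*Pebble rules:*
$$\begin{array}{rcl}
edge_i(X,Y),\,peb(X)&\Longrightarrow&peb(Y)\\
edge_i(X,Y),\,peb(Y)\setminus peb(X)&\Leftrightarrow&\top\\
src(X)\setminus peb(X)&\Leftrightarrow&mark\\
dst(X)\setminus peb(X)&\Leftrightarrow&\top\\
mark\setminus mark&\Leftrightarrow&\top
\end{array}$$
The first two pebble rules together move a pebble along an edge, in either direction.

*$\mathcal Q^\flat$ is $\omega_!$-terminating.* No rule builds new terms, and the only change to the built-in store is failure. So a derivation has finitely many ApplyPersistent transitions. Give $fuel$ weight 3, $peb$ weight 2 and all other symbols weight 1. In each rule of $\mathcal Q^\flat$, every removed constraint outweighs the whole body. So ApplyLinear strictly decreases the weight of the linear store.

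By Lemma A.6, it remains to show that $\mathcal Q$ is confluent iff $W=\{0,1\}^+$.

*Suppose $w=w_1\cdots w_n\in\{0,1\}^+\setminus W$.* Consider the goal
$$src(X_0),\ peb(X_0),\ edge_{w_1}(X_0,X_1),\ \ldots,\ edge_{w_n}(X_{n-1},X_n),\ dst(X_n).$$
The label of every walk from $X_0$ to $X_n$ reduces to $w$ and so lies outside $W'$. Hence the goal cannot fail.

Consuming the pebble at $X_0$ gives a state with a mark and no pebble. Moving it to $X_n$ and consuming it there gives a state with neither. Both properties persist in all reducts, so the two states are not joinable.

*Suppose $W=\{0,1\}^+$, so that $W'=\Sigma^+$.* Let $s$ be any state. The grammar and failure rules match only constraints that are never removed and that no pebble rule creates. Therefore, if $s$ can fail, every reduct of $s$ can fail, and $s$ is confluent.

Assume that $s$ cannot fail. Consider the undirected graph whose vertices are the arguments occurring in $s$ and whose edges are given by the $edge$ constraints. No component contains both a $src$ vertex and a $dst$ vertex, since otherwise a failure rule would become applicable. We join any two reducts of $s$ as follows.

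1. In each reduct, replay the grammar steps that led to the other. The grammar constraints now agree.
2. In each component with a $src$ or $dst$ vertex, move all pebbles to that vertex and consume them.
3. In any other component that has an edge, the presence of at least one pebble is invariant. If there is one, spread pebbles to all vertices. Single pebbles can then be added at any vertex until the two reducts agree. In the remaining components, no pebble rule has ever applied.
4. Reduce the number of marks to at most one.

Every step preserves the truth value of the statement "there is a mark, or a pebble in a component with a $src$ vertex". So both resulting states contain a mark or neither does, and they are equal.

**Part 2.** Take a deterministic two-counter machine with initial state $q_0$. Represent its configurations by constraints $q_j(m,n)$, where $m$ and $n$ are numerals built from $0$ and $s$.

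Let $\mathcal Q$ contain a single-headed rule for each case of each instruction. For the first counter, an increment becomes $q_j(X,Y)\Leftrightarrow q_k(s(X),Y)$. A test with decrement becomes
$$q_j(0,Y)\Leftrightarrow q_k(0,Y),\qquad q_j(s(X),Y)\Leftrightarrow q_l(X,Y).$$
The second counter is treated in the same way. Add the rules
$$q_{halt}(X,Y)\Leftrightarrow\top,\qquad start\Leftrightarrow q_0(0,0),\qquad start\Leftrightarrow\top .$$

The constraints of a store are rewritten independently, and each constraint other than $start$ matches at most one rule. If the machine halts from $q_0(0,0)$, every reduct of $start$ reaches the empty store, and $\mathcal Q$ is confluent. Otherwise the two successors of $start$ are not joinable.

By Lemma A.6, $\mathcal Q^\flat$ is confluent iff the machine halts, which is undecidable. Its only repeatable rule is $on\Longrightarrow fuel$, so it is stratified. ∎
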